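\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\CG}{\mathcal G}
\newcommand{\CN}{\mathcal N}
\newcommand{\CE}{\mathcal E}
\newcommand{\CB}{\mathcal B}
\newcommand{\CQ}{\mathcal Q}
\newcommand{\Qe}{\CQ^{\mathrm{edge}}}
\newcommand{\Qm}{\CQ^{\mathrm{max}}}
\newcommand{\Qa}{\CQ^{\mathrm{all}}}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\var}{var}

\title{Sharp Bounds on the Spectral Gap of Clique-Based Mixing Matrices for Distributed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note determines how much cliques can help or hurt consensus through the clique-based mixing matrix of Watanabe and Sakurama. The matrix is built from a family of distinct cliques covering the edges of a connected graph. We compare its spectral gap with that of the family of edges, which is always $\Omega(n^{-2})$ on $n$ nodes, and prove four results.
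(i) With maximal cliques, the smallest gap over all connected graphs is $(1+O(1/n))/m(n-1)=\Theta(3^{-n/3})$, where $m$ is the Moon--Moser function. With all cliques, it is $(1+O(1/n))2^{2-n}$.
(ii) On a random graph with two equal communities and fixed edge probabilities $0<p'<p<1$ across and within them, maximal cliques give the gap $n^{1-\ln p'/\ln p+o(1)}$ with high probability, while edges give a constant gap.
(iii) For degrees at most $\Delta$ and cliques of at most $r$ nodes, we find the largest possible gain over edges up to an absolute constant. For fixed $r$, its order is $\Delta^{(r-2)/(r-1)}$.
(iv) Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a family whose gap is within a factor $n^{1-\epsilon}$ of the best, for any fixed $\epsilon>0$. The edges are always within a factor $n$.
The small gaps in (i) and (ii) yield lower bounds on the number of iterations of the NIDS algorithm for quadratic problems.
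\end{abstract}

\section{Introduction}

Consensus-based methods have become a standard tool of distributed optimization. Their agents repeatedly average with their neighbors through a mixing matrix, and the spectral gap of this matrix sets the cost of the network \cite{NOR,NIDS}. The usual choice is the lazy Metropolis matrix, which needs only node degrees and has a gap of at least $1/(71n^2)$ on every connected graph with $n$ nodes \cite{Ols,Non}. Globally optimized weights can do much better \cite{BDX,OZ}. For example, on two equal complete graphs joined by an edge, they raise the gap from order $n^{-2}$ to order $n^{-1}$ \cite{Roch}.

Watanabe and Sakurama \cite{WS} proposed a way to improve the weights using only local information. Let $\CQ$ be a family of cliques covering the edges, and let $q_i$ be the number of its members containing node $i$. Their \emph{clique-based mixing matrix} is
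\begin{equation}\label{eq:Phi}
[\Phi_\CQ]_{ij}=\frac1{q_iq_j}\sum_{C\in\CQ:\;i,j\in C}\frac1{\sigma_C},
\qquad \sigma_C=\sum_{k\in C}\frac1{q_k}.
\end{equation}
It arises when the NIDS algorithm \cite{NIDS} is derived from a three-operator splitting over cliques. For the family of edges, \cite[Proposition 4]{WS} shows that the diagonal of $\Phi_\CQ$ is smaller than that of the lazy Metropolis matrix. For larger cliques, the evidence in \cite{WS} is numerical. In their consensus experiment, the maximal cliques outperform all the alternatives, including a matrix tuned with global information.

Groups of nodes have also been used in clique gossiping \cite{LLAS} and in ADMM over hypergraphs \cite{MNG}, with different update rules. In graph clustering, edges are reweighted by the triangles or other motifs containing them in order to expose communities \cite{BGL,TPM}. The closest result to ours in that literature is \cite[Lemma 1]{TPM}: a triangle-weighted walk leaves a planted community with a smaller, but still constant, probability than the ordinary walk. To our knowledge, no quantitative bound on the gap of \eqref{eq:Phi} was known beyond the family of edges.

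This note asks how far the advantage seen in \cite{WS} can go, and how badly it can fail. We make four contributions.
(i) We find the worst-case gap for maximal cliques, and for all cliques, up to a factor $1+O(1/n)$. Both are exponentially small (Theorem \ref{thm:worst}).
(ii) We show that a large loss also occurs on typical graphs. On a dense random graph with two equal communities, where edges give a constant gap, maximal cliques give a polynomially small one. We determine its exponent, which can be arbitrarily large (Theorem \ref{thm:sbm}).
(iii) We find the largest gain over edges, up to an absolute constant, for every bound on the degrees and the clique sizes (Theorem \ref{thm:gain}).
(iv) We prove that, unless $\mathrm P=\mathrm{NP}$, no efficient choice of cliques has a substantially better approximation ratio than the edges (Theorem \ref{thm:hard}).
All four results concern the weights \eqref{eq:Phi}, with each clique used at most once.

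Section \ref{sec:pre} collects notation and known results, and Section \ref{sec:matrix} gives basic estimates for $\Phi_\CQ$. Sections \ref{sec:loss} and \ref{sec:gain} treat the loss and the gain, respectively. Section \ref{sec:example} gives a numerical example. The two longest proofs occupy Sections \ref{sec:proof-sbm} and \ref{sec:proof-gain}, and Section \ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notations}
Let $\one\in\mathbb R^n$ be the all-ones vector and $\one_S$ the indicator vector of a set $S$. We write $A\preceq B$ if $B-A$ is positive semidefinite. For $x\in\mathbb R^n$, let
\[
\var(x)=\min_{\theta\in\mathbb R}\|x-\theta\one\|^2=\frac1n\sum_{i<j}(x_i-x_j)^2 .
\]
In particular, $\var(\one_S)=|S|(n-|S|)/n$. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

\paragraph{Graph theory}
Let $\CG=(\CN,\CE)$ be a simple undirected graph with $n\ge2$ nodes, and let $d_i$ be the degree of node $i$. A \emph{clique} is a nonempty set of pairwise adjacent nodes. The families of edges, maximal cliques, and all cliques are denoted by $\Qe$, $\Qm$, and $\Qa$.

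Put $e_i(x)=\sum_{k:\{i,k\}\in\CE}(x_i-x_k)^2$. If $i$ and $j$ have $c_{ij}\ge1$ common neighbors, then averaging the inequality $(x_i-x_j)^2\le2(x_i-x_k)^2+2(x_j-x_k)^2$ over these neighbors gives
\begin{equation}\label{eq:route}
(x_i-x_j)^2\le\frac2{c_{ij}}\bigl(e_i(x)+e_j(x)\bigr).
\end{equation}
This is the path comparison technique of \cite{DSC} for paths of length two.

Let $m(k)$ be the largest number of maximal cliques in a graph with $k$ nodes, with $m(0)=m(1)=1$. Moon and Moser \cite{MM} proved that, for $k\ge2$,
\[
m(k)=3^{k/3},\quad 4\cdot3^{(k-4)/3},\quad 2\cdot3^{(k-2)/3}
\qquad\text{for }k\equiv0,\,1,\,2\pmod 3,
\]
respectively, with equality for complete multipartite graphs. Thus $m$ is nondecreasing and $\frac123^{k/3}\le m(k)\le3^{k/3}$. Joining a graph completely to $t$ pairwise nonadjacent nodes multiplies its number of maximal cliques by $t$, so
\begin{equation}\label{eq:super}
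t\,m(k)\le m(k+t).
\end{equation}
We also use Zuckerman's theorem \cite{Zuc}: for every $\epsilon>0$, it is NP-hard to approximate the chromatic number of an $N$-node graph within a factor $N^{1-\epsilon}$.

\paragraph{Consensus optimization}
Let $f(x)=\sum_if_i(x_i)$ with smooth convex $f_i:\mathbb R\to\mathbb R$. To minimize $f$ subject to $x_1=\dots=x_n$, the NIDS \cite{NIDS} with mixing matrix $W$ and stepsize $\alpha$ sets $x^1=x^0-\alpha\nabla f(x^0)$ and
\begin{equation}\label{eq:nids}
x^{k+1}=W\bigl(2x^k-x^{k-1}-\alpha\nabla f(x^k)+\alpha\nabla f(x^{k-1})\bigr).
\end{equation}

\section{Clique-Based Mixing Matrix}\label{sec:matrix}

\subsection{Fundamentals}

We work throughout in the setting of \cite[Assumptions 1 and 2]{WS}, on connected graphs.

\begin{assu}\label{as:cover}
The graph $\CG$ is connected, and $\CQ$ is a family of distinct cliques such that every edge lies in at least one member.
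\end{assu}

Such a family is called \emph{admissible}. The matrix \eqref{eq:Phi} is symmetric and stochastic. It is also positive semidefinite, since each clique contributes a positive semidefinite term of rank one.

\begin{defi}
The \emph{energy} of $x$ and the \emph{spectral gap} of $\CQ$ are
\begin{gather*}
V_\CQ(x)=x^\top(I-\Phi_\CQ)x=\sum_{\{i,j\}\in\CE}[\Phi_\CQ]_{ij}(x_i-x_j)^2,\\
\gamma(\CQ)=1-\lambda_2(\Phi_\CQ)=\min_{x:\,\var(x)>0}\frac{V_\CQ(x)}{\var(x)},
\end{gather*}
where $\lambda_2$ is the second largest eigenvalue.
\end{defi}

Our benchmark is $\Qe$, whose edge weights are $1/(d_i+d_j)$. The lazy Metropolis weights are $1/(2\max\{d_i,d_j\}+2\varepsilon)$. For $0\le\varepsilon\le1$, the former lie between one and two times the latter. Hence the two gaps agree within a factor of two, and \cite[Lemma 2.2]{Ols} gives $\gamma(\Qe)\ge1/(71n^2)$.

\subsection{Useful properties}

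For an edge $\{i,j\}$, let $q_{ij}\ge1$ be the number of members of $\CQ$ containing it, and put
\[
w_{ij}=\frac{q_{ij}}{q_i+q_j}.
\]
Part (a) below is the consensus case of the penalty representation in the appendix of \cite{WS}.

\begin{lemma}\label{lem:basic}
Under Assumption \ref{as:cover}, the following hold for all $x\in\mathbb R^n$.
\begin{itemize}
\item[(a)] $V_\CQ(x)=\sum_{C\in\CQ}V_C(x)$, where $V_C(x)=\min_\theta\sum_{j\in C}(x_j-\theta)^2/q_j$.
\item[(b)] For every edge, $[\Phi_\CQ]_{ij}\le w_{ij}\le\frac12$ and $w_{ij}(x_i-x_j)^2\le V_\CQ(x)$.
\item[(c)] If all members of $\CQ$ have at most $r$ nodes, then
\[
V_\CQ(x)\ge\binom r2^{-1}\sum_{\{i,j\}\in\CE}w_{ij}(x_i-x_j)^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $V_C(x)=\sum_{j\in C}x_j^2/q_j-\sigma_C^{-1}(\sum_{j\in C}x_j/q_j)^2$. Summing over $C$ gives $\|x\|^2-x^\top\Phi_\CQ x$.

(b) The first bounds follow from $\sigma_C\ge1/q_i+1/q_j$ and $q_{ij}\le\min\{q_i,q_j\}$. Keeping only two terms in $V_C$ gives
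\[
V_C(x)\ge\frac{(x_i-x_j)^2}{q_i+q_j}\qquad\text{for distinct }i,j\in C .
\]
Sum this over the $q_{ij}$ members containing $i$ and $j$.

(c) Average the last inequality over the pairs in $C$, and sum over $C$.
\end{proof}

The next proposition turns a small gap into a lower bound for the NIDS.

\begin{prop}\label{prop:nids}
Suppose Assumption \ref{as:cover}, and write $\gamma=\gamma(\CQ)$. Let $b\perp\one$ be a unit eigenvector of $\Phi_\CQ$ for the eigenvalue $1-\gamma$. Let $f_i(x_i)=\frac12(x_i-b_i)^2$, so that the solution is $x^*=0$. Run \eqref{eq:nids} with $W=\Phi_\CQ$ from $x^0=b$.
\begin{itemize}
\item[(a)] If $\alpha=1$, then $\|x^k\|=(1-\gamma)^{k-1}$ for all $k\ge1$.
\item[(b)] For every $\alpha\in(0,2)$, we have $\|x^k\|\ge\frac12$ for all $k\le(2\gamma)^{-1/2}$.
\end{itemize}
\end{prop}

\begin{proof}
We have $x^k=\xi_kb$, where $\xi_0=\xi_1=1$ and
\[
\xi_{k+1}-\xi_k=-\gamma\xi_k+(1-\gamma)(1-\alpha)(\xi_k-\xi_{k-1}).
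\]
This gives (a). If $|\xi_j|\le2$ for all $j\le k$, it also gives $|\xi_{j+1}-\xi_j|\le2\gamma j$ for $j\le k$, and hence $|\xi_{k+1}-1|\le\gamma k(k+1)$. Part (b) follows by induction.
\end{proof}

\begin{rem}
The contraction factor stated for the NIDS in \cite[Theorem 2]{WS} depends on the graph only through $\max_iq_i$. It cannot hold in that form. On a path with the family $\Qe$, we have $\max_iq_i\le2$, while the test vector $x_i=i$ gives $\gamma\le6/n^2$. The factor in Proposition \ref{prop:nids}a therefore tends to one as $n$ grows. We do not use that theorem.
\end{rem}

\section{Slowdown Caused by Cliques}\label{sec:loss}

\subsection{Worst-case spectral gap}

A node lying in many cliques gives little weight to each of them. If one of these cliques is the only link to some part of the network, that part is almost cut off. The following theorem measures this effect.

\begin{theorem}\label{thm:worst}
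With minima taken over connected graphs on $n$ nodes, as $n\to\infty$,
\[
\text{(a)}\quad\min_\CG\gamma(\Qm)=\frac{1+O(1/n)}{m(n-1)},
\qquad\qquad
\text{(b)}\quad\min_\CG\gamma(\Qa)=\frac{1+O(1/n)}{2^{n-2}} .
\]
The value in (b) is also the minimum over all graphs and all admissible families. Both values are attained, within the stated error, on graphs of diameter two with $\gamma(\Qe)\ge1/(2n)$.
\end{theorem}

\begin{proof}
\emph{Examples.} Take a clique $T$ with $t$ nodes and a graph $H$ with $n-1-t$ nodes, with no edges between them. Add a node $u$ adjacent to all the others. The edges at $u$ alone give
\[
V_{\Qe}(x)\ge\frac1{2n}\sum_j(x_j-x_u)^2\ge\frac{\var(x)}{2n}.
\]
Suppose that $T\cup\{u\}$ is the only member of $\CQ$ meeting both $T$ and its complement. Choosing $\theta=1$ for this member in Lemma \ref{lem:basic}a gives $V_\CQ(\one_T)\le1/q_u$. Hence
\begin{equation}\label{eq:tail}
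1/\gamma(\CQ)\ge(1-t/n)\,t\,q_u .
\end{equation}
For (a), take $t=3$ and let $H$ have $m(n-4)$ maximal cliques. Then $tq_u\ge3m(n-4)=m(n-1)$ for $n\ge6$. For (b), take $t=1$ and let $H$ be complete. Then $q_u\ge2^{n-2}$.

\emph{No graph is worse.} The idea is that nodes lying in very many cliques are well connected to each other, so only the remaining nodes can be nearly cut off.

For $\CQ=\Qm$, put $M=m$ and $\beta=3^{1/3}$. For an arbitrary admissible $\CQ$, put $M(k)=2^k$ and $\beta=2$. In both cases $M(k)\le\beta^k$, and for every node $i$ and set $A\subset\CN\setminus\{i\}$,
\begin{equation}\label{eq:count}
\bigl|\{C\in\CQ:\ i\in C\subset A\cup\{i\}\}\bigr|\le M(|A|).
\end{equation}
This is clear in the second case. In the first, $C\setminus\{i\}$ is a maximal clique of the graph induced by the neighbors of $i$ in $A$. In particular, $q_i\le\beta^n$.

Let $n\ge12$ and $\tau=\beta^{2n/3}$. Call $i$ \emph{heavy} if $q_i\ge\tau$, and \emph{light} otherwise. Fix $x$ with $V_\CQ(x)=1$. By Lemma \ref{lem:basic}b, every edge satisfies
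\begin{equation}\label{eq:edge}
(x_i-x_j)^2\le(q_i+q_j)/q_{ij}.
\end{equation}

For heavy $i$, let $A_i$ be the set of neighbors $j$ with $q_{ij}\ge\tau/(2n)$. At most $\tau/2$ members through $i$ contain a node outside $A_i\cup\{i\}$. By \eqref{eq:count}, $\beta^{|A_i|}\ge\tau/2$, so $|A_i|>2n/3-2\ge n/2$. Thus $A_i\cap A_{i'}\ne\emptyset$ for any heavy $i$ and $i'$. For $j\in A_i$, \eqref{eq:edge} gives $(x_i-x_j)^2\le4n\beta^n/\tau\le4n\tau$. Therefore
\begin{equation}\label{eq:heavy}
|x_i-x_{i'}|\le4\sqrt{n\tau}\qquad\text{for all heavy }i,i'.
\end{equation}

Along an edge between light nodes, $x$ changes by at most $\sqrt{2\tau}$. If all nodes are light, this gives $\var(x)\le2n^3\tau$, which is negligible compared with $\beta^n$.

Otherwise, let $t\le n-1$ be the number of light nodes, and fix a heavy node $u_0$. Each light node lies in fewer than $\tau$ members. So \eqref{eq:count} gives $q_u\le M(n-1-t)+t\tau$ for every heavy $u$. From a light node $v$, follow a shortest path to the set of heavy nodes. All its edges except the last join light nodes. Along the last edge, the squared change of $x$ is at most $M(n-1-t)+n\tau$ by \eqref{eq:edge}. Together with \eqref{eq:heavy}, this gives
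\[
|x_v-x_{u_0}|\le\sqrt{M(n-1-t)}+7n\sqrt\tau .
\]
By this bound and \eqref{eq:heavy},
\[
\sqrt{\var(x)}\le\|x-x_{u_0}\one\|\le\sqrt{t\,M(n-1-t)}+7n^{3/2}\beta^{n/3}.
\]
Finally, $t\,m(n-1-t)\le m(n-1)$ by \eqref{eq:super}, and $t\,2^{n-1-t}\le2^{n-2}$. These two bounds have order $\beta^n$, so the last term causes a relative error of only $O(n^{3/2}\beta^{-n/6})$.
\end{proof}

Restricting the clique size makes the loss polynomial.

\begin{prop}\label{prop:bounded}
Suppose Assumption \ref{as:cover}. If all degrees are at most $\Delta$ and all members of $\CQ$ have at most $r$ nodes, then
\[
\gamma(\CQ)\ge\frac{\gamma(\Qe)}{r(r-1)\Delta^{r-2}} .
\]
For each fixed $r\ge2$, the order $\Delta^{r-2}$ is attained with $\CQ=\Qm$.
\end{prop}

\begin{proof}
We have $q_i\le1+d_i^{\,r-1}\le2d_i\Delta^{r-2}$, so the inequality follows from Lemma \ref{lem:basic}c. For sharpness, use the graph in \eqref{eq:tail} with $t=1$, where $H$ is complete $(r-1)$-partite with parts of size $a$. Then $\Delta=n-1=(r-1)a+1$, $\gamma(\Qm)\le2a^{1-r}$, and $\gamma(\Qe)\ge1/(2n)$.
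\end{proof}

\subsection{Random networks with two communities}

The graphs above are specially designed, so we next consider a standard random model. Split $n=2N$ nodes into two communities $\CB_1,\CB_2$ of size $N$. Join each pair independently, with probability $p$ within a community and $p'$ across the communities.

\begin{theorem}\label{thm:sbm}
Fix $0<p'<p<1$ and $\epsilon>0$, and put $\rho=\ln p'/\ln p>1$. With high probability, the graph is connected, $\gamma(\Qe)\ge(p')^2/32$, and every family $\CQ$ with $\Qm\subset\CQ\subset\Qa$ satisfies
\[
n^{1-\rho-\epsilon}\le\gamma(\CQ)\le n^{1-\rho+\epsilon}.
\]
\end{theorem}

The proof is in Section \ref{sec:proof-sbm}. The reason for the exponent is that most cliques have about $\log_{1/p}n$ nodes, all in one community. Replacing one of them by a node of the other community multiplies the probability of being a clique by about $(p'/p)^{\log_{1/p}n}=n^{1-\rho}$.

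\begin{rem}
If $p'<p^3$, the gap of the maximal cliques on these graphs eventually falls below the bound $1/(71n^2)$ that the edges guarantee on \emph{every} connected graph. For fixed $p'$, the exponent $\rho-1$ is unbounded as $p$ approaches one. Thus, among the graphs covered by the theorem, those whose communities are closest to cliques suffer most.
\end{rem}

\section{Speedup Obtainable from Cliques}\label{sec:gain}

\subsection{The largest gain}

For integers $2\le r\le\Delta+1$, define
\begin{equation}\label{eq:Gamma}
s=r-1,\qquad R=\frac\Delta s,\qquad\psi=\min_{h\in\{1,\dots,s\}}hR^{1/h},\qquad\Gamma=\frac\Delta\psi .
\end{equation}
Since $1\le\psi\le R$, we have $s\le\Gamma\le\Delta$. The function $hR^{1/h}$ decreases up to $h=\ln R$, where it attains its minimum $e\ln R$. Consequently,
\[
\Gamma=\Bigl(\frac\Delta{r-1}\Bigr)^{\frac{r-2}{r-1}}\quad\text{if }s\le\ln R,
\qquad\qquad
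\Gamma=\Theta\Bigl(\frac\Delta{1+\ln R}\Bigr)\quad\text{if }s>\ln R .
\]

\begin{theorem}\label{thm:gain}
Let $2\le r\le\Delta+1$, and let $\Gamma$ be given by \eqref{eq:Gamma}.
\begin{itemize}
\item[(a)] Suppose Assumption \ref{as:cover}. If all degrees are at most $\Delta$ and all members of $\CQ$ have at most $r$ nodes, then
\[
I-\Phi_\CQ\preceq97\,\Gamma\,(I-\Phi_{\Qe}).
\]
In particular, $\gamma(\CQ)\le97\,\Gamma\,\gamma(\Qe)$.
\item[(b)] There is a connected graph with degrees at most $\Delta$ and no clique of more than $r$ nodes such that $\gamma(\Qm)\ge10^{-3}\,\Gamma\,\gamma(\Qe)$.
\end{itemize}
\end{theorem}

\begin{proof}
We prove (a) here and (b) in Section \ref{sec:proof-gain}. An edge with few common neighbors lies in few cliques, so its weight cannot increase much. An edge with many common neighbors can be bypassed through them. We separate the two cases at $c=\lfloor\psi/12\rfloor$.

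Suppose first that $c_{ij}\le c$, and put $h=\min\{c,s-1\}$. A clique through $i$ and $j$ consists of these two nodes and at most $h$ common neighbors. If $h=0$, then $q_{ij}=1\le R/\psi$. If $h\ge1$, then $\psi\le(h+1)R^{1/(h+1)}$ and $h+1\le\min\{2h,2^h\}$ give
\[
\frac R\psi\ge\frac1{h+1}\Bigl(\frac\psi{h+1}\Bigr)^h\ge\Bigl(\frac{3c}h\Bigr)^h\ge\Bigl(\frac{ec}h\Bigr)^h\ge\sum_{k=0}^h\binom ck\ge q_{ij}.
\]
Each member of $\CQ$ covers at most $s$ edges at a node, so $q_i\ge d_i/s$. By Lemma \ref{lem:basic}b,
\[
[\Phi_\CQ]_{ij}\le\frac{sR/\psi}{d_i+d_j}=\frac\Gamma{d_i+d_j}.
\]
These edges therefore contribute at most $\Gamma V_{\Qe}(x)$ to $V_\CQ(x)$.

Every other edge has $c_{ij}>\psi/12$. By \eqref{eq:route} and the stochasticity of $\Phi_\CQ$, these edges contribute at most
\[
\frac{24}\psi\sum_{\{i,j\}\in\CE}[\Phi_\CQ]_{ij}\bigl(e_i(x)+e_j(x)\bigr)
\le\frac{24}\psi\sum_ie_i(x)
=\frac{48}\psi\sum_{\{i,j\}\in\CE}(x_i-x_j)^2
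\le96\,\Gamma\,V_{\Qe}(x).\qedhere
\]
\end{proof}

\begin{rem}
With cliques of at most three nodes, Proposition \ref{prop:bounded} and Theorem \ref{thm:gain} place the ratio $\gamma(\CQ)/\gamma(\Qe)$ between the orders $\Delta^{-1}$ and $\Delta^{1/2}$, and both ends occur. A gain of order $\Delta$ requires cliques whose size is also of order $\Delta$.
\end{rem}

\subsection{Choice of the cliques}

The choice of $\CQ$ can thus change the gap greatly in either direction. Let $\gamma^*(\CG)$ be the largest gap over all admissible families. The next result shows that the edges have essentially the best approximation ratio available to an efficient algorithm.

\begin{theorem}\label{thm:hard}
Every connected graph satisfies $\gamma(\Qe)\ge\gamma^*(\CG)/n$. Unless $\mathrm P=\mathrm{NP}$, for no fixed $\epsilon>0$ is there a polynomial-time algorithm that, given any connected graph, lists an admissible family $\CQ$ with $\gamma(\CQ)\ge\gamma^*(\CG)/n^{1-\epsilon}$.
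\end{theorem}

\begin{proof}
The first claim follows from $[\Phi_\CQ]_{ij}\le\frac12\le n/(d_i+d_j)$.

For the second, let $H$ be a graph with $N$ nodes and chromatic number $\chi$. Form $\CG$ from two disjoint copies of the complement of $H$. Add a node $v$ adjacent to the whole first copy, a node $v'$ adjacent to the whole second copy, and the edge $\{v,v'\}$. Then $n=2N+2$.

Let $\CQ$ be admissible. Its members through $v$ cover the first copy by independent sets of $H$, and likewise for $v'$. Hence $k=\min\{q_v,q_{v'}\}\ge\chi$. The edge $\{v,v'\}$ lies in no triangle, so its weight is at most $1/(2k)$. Testing with the indicator of one half of $\CG$ gives
\begin{equation}\label{eq:hard}
\gamma(\CQ)\le2/(kn).
\end{equation}

Now take an optimal coloring of $H$. Let $\CQ_0$ consist of $\{v,v'\}$, the edges of the two copies, and the sets $\{v\}\cup A$ and $\{v'\}\cup A$ for each color class $A$ in the respective copy. Then $q_v=q_{v'}=\chi+1$, and $q_j\le N$ for all other nodes. For $C=\{v\}\cup A$, let $\theta$ attain the minimum in $V_C(x)$. We obtain
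\[
\sum_{j\in A}(x_j-x_v)^2\le2\sum_{j\in A}(x_j-\theta)^2+2N(x_v-\theta)^2\le n(\chi+1)V_C(x),
\]
and the same holds for $v'$. Also, $(x_v-x_{v'})^2\le2(\chi+1)V_{\CQ_0}(x)$. Centering $x$ at $(x_v+x_{v'})/2$ gives
\[
\var(x)\le2n(\chi+1)V_{\CQ_0}(x)+\frac n2(x_v-x_{v'})^2\le3n(\chi+1)V_{\CQ_0}(x).
\]
Thus $\gamma^*(\CG)\ge1/(6n\chi)$.

By \eqref{eq:hard}, the output of an algorithm as in the statement satisfies $\chi\le k\le12n^{1-\epsilon}\chi$. We may assume $\epsilon<1$. For large $N$, the number $k$ then approximates $\chi$ within $N^{1-\epsilon/2}$, and Zuckerman's theorem gives $\mathrm P=\mathrm{NP}$.
\end{proof}

\begin{rem}\label{rem:safe}
The slowdown of Section \ref{sec:loss} is easy to avoid if one leaves the form \eqref{eq:Phi}. The matrix $(\Phi_\CQ+\Phi_{\Qe})/2$ is symmetric, stochastic, positive semidefinite, and locally computable. Its energy is the average of the two energies, so its gap is at least $(\gamma(\CQ)+\gamma(\Qe))/2$.
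\end{rem}

\section{Numerical Example}\label{sec:example}

We evaluate our bounds for $n=50$, the network size in the consensus experiment of \cite{WS}. The numbers below come from the formulas, not from a simulation.

Take the graph in the proof of Theorem \ref{thm:worst}a. It consists of a hub, a triangle $T$, and a complete multipartite graph with fourteen parts of size three and one of size four. By \eqref{eq:tail},
\[
\gamma(\Qm)\le\frac{50}{47\cdot4\cdot3^{15}}<1.9\times10^{-8},
\qquad\text{whereas}\qquad\gamma(\Qe)\ge10^{-2}.
\]
Consider the problem of Proposition \ref{prop:nids} for $\Qm$, with $\alpha=1$. With maximal cliques, the NIDS needs more than $2\times10^7$ iterations to halve its error. With edges, on the same problem, it produces $x^k=\Phi_{\Qe}^{k-1}b$ and needs at most $70$.

\section{Proof of Theorem \ref{thm:sbm}}\label{sec:proof-sbm}

We estimate $q_i$ and $q_{ij}$ within factors $n^{o(1)}$, simultaneously for all nodes and edges. The first-moment calculation is classical for random graphs without communities \cite{BE}. Throughout, $n$ is large, and all implied constants and $o(1)$ terms are deterministic and depend only on $p$ and $p'$.

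Put $\ell=\ln n$ and
\[
y_s=Np^s,\qquad z_k=\frac1{k!}\prod_{s=0}^{k-1}y_s=\frac{N^kp^{\binom k2}}{k!}.
\]
Let $\kappa$ be the largest integer with $y_\kappa\ge\ell^7$, and put $Z=z_\kappa$ and $t=\lceil\ell^{2/3}\rceil$. Then $\kappa=\Theta(\ell)$, $y_\kappa<\ell^7/p$, and $y_\kappa^t=n^{o(1)}$. Call a size $k$, or a clique of that size, \emph{typical} if $|k-\kappa|\le t$. For typical $k$, we have $p^k=n^{-1+o(1)}$.

\paragraph{Step 1: Atypical cliques}
From $z_{k+1}/z_k=y_k/(k+1)$ and $\kappa\le y_\kappa$, we get
\begin{equation}\label{eq:z}
z_{\kappa-s}\le Zp^{\binom s2}\quad(0\le s\le\kappa),\qquad
z_{\kappa+s}\le Zy_\kappa^sp^{\binom s2}\quad(s\ge0).
\end{equation}
In particular, $z_k\le Zn^{o(1)}$ for typical $k$. The expected number of cliques of size $k$ is at most $\binom nkp^{\binom k2}\le2^kz_k$. Hence
\[
\mathbb E\sum_{C\text{ atypical}}2^{|C|}\le2\cdot4^\kappa Z\sum_{s>t}(4y_\kappa)^sp^{\binom s2}\le Z\exp\bigl(-\Omega(\ell^{4/3})\bigr).
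\]
By Markov's inequality, with high probability,
\begin{equation}\label{eq:atyp}
\sum_{C\text{ atypical}}2^{|C|}\le Zn^{-\rho-2}.
\end{equation}
Also, with $r=3\kappa$, the expected number of cliques of size $r$ is at most $(np^{(r-1)/2})^r=o(1)$. So, with high probability, all cliques have fewer than $r=O(\ell)$ nodes.

\paragraph{Step 2: Cliques meeting both communities}
Let $a(C)=\min\{|C\cap\CB_1|,|C\cap\CB_2|\}$. Since $p'/p=p^{\rho-1}$, the expected number of cliques of size $k$ with $a(C)=a$ is at most
\[
\frac{2N^k}{a!\,(k-a)!}\,p^{\binom k2}p^{(\rho-1)a(k-a)}\le2z_k\bigl(k\,p^{(\rho-1)(k-a)}\bigr)^a .
\]
Let $k$ be typical. For $a=1$, this bound is at most $Zn^{1-\rho+o(1)}$. For every $a$, we have $k-a\ge k/2$, so the base of the power is at most $n^{-(\rho-1)/2+o(1)}<1$. Therefore the bound is at most $Zn^{1-\rho+o(1)}$ for $a\ge2$ as well. It is at most $Zn^{-2+o(1)}$ for $a>K:=\lceil4/(\rho-1)\rceil$.

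There are $O(\ell^2)$ pairs $(k,a)$. By Markov's inequality and \eqref{eq:atyp}, with high probability,
\begin{equation}\label{eq:mixed}
|\{C\in\Qa:a(C)\ge1\}|\le Zn^{1-\rho+o(1)},\qquad
|\{C\in\Qa:a(C)>K\}|\le Zn^{-2+o(1)}.
\end{equation}

\paragraph{Step 3: Common neighbors}
For a set $S$ with $1\le|S|\le\kappa$ and $c\in\{1,2\}$, let $Y_c(S)$ count the nodes of $\CB_c\setminus S$ adjacent to all of $S$. This variable is binomial with mean
\[
\mu=|\CB_c\setminus S|\;p^{|S|}(p'/p)^{|S\setminus\CB_c|}.
\]
Bernstein's inequality gives $\Pr(|Y_c(S)-\mu|\ge u)\le2\exp(-u^2/(2\mu+u))$. For $u=\mu/\ell+\ell^5$, we have $u^2\ge2\mu\ell^4$ and $u^2\ge u\ell^4$, so this probability is at most $2\exp(-\ell^4/2)$. There are only $\exp(O(\ell^2))$ sets $S$. Thus, with high probability, $|Y_c(S)-\mu|\le\mu/\ell+\ell^5$ for all $S$ and $c$.

Since $y_{|S|}\ge\ell^7$, it follows that
\begin{align}
Y_c(S)&\le(1+2/\ell)\,y_{|S|},\label{eq:Yup}\\
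Y_c(S)&\ge(1-2/\ell)(p'/p)^{|S\setminus\CB_c|}\,y_{|S|}\qquad\text{if }|S\setminus\CB_c|\le1.\label{eq:Ylow}
\end{align}
It also follows that every two nodes have at least $n(p')^2/4$ common neighbors. In particular, the graph is connected.

From now on, we fix a graph having all the properties of Steps 1--3 and a family $\CQ$ with $\Qm\subset\CQ\subset\Qa$. Note that $(1\pm2/\ell)^{\kappa+t}=\Theta(1)$.

\paragraph{Step 4: Upper bound on $q_i$}
By \eqref{eq:atyp} and \eqref{eq:mixed}, all but $Zn^{-2+o(1)}$ cliques are typical and have $a(C)\le K$. Consider such a clique of size $k$ through $i$. List $i$ first, then its other nodes in the majority community, and then the rest.

There are at most $2(K+1)$ possible patterns of communities along this list, and each clique has at least $(k-1-K)!\ge k!/k^{K+1}$ such lists. By \eqref{eq:Yup}, after $s$ nodes the next one has at most $(1+2/\ell)y_{\min\{s,\kappa\}}$ choices. The number of these cliques is therefore at most
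\[
O(k^{K+1})\cdot\frac1N\cdot\frac1{k!}\prod_{s=0}^{k-1}y_{\min\{s,\kappa\}}
\le O(k^{K+1})\,\frac{Zy_\kappa^t}N .
\]
Here the last inequality uses \eqref{eq:z} when $k\le\kappa$. Summing over typical $k$ gives
\begin{equation}\label{eq:qup}
q_i\le Zn^{-1+o(1)}\qquad\text{for all }i.
\end{equation}

\paragraph{Step 5: Lower bounds on $q_i$ and $q_{ij}$}
Let $\{i,j\}$ be an edge with $j\in\CB_c$. Extend it to a clique of size $\kappa$ by adding nodes of $\CB_c$ one at a time. By \eqref{eq:Ylow}, the number of distinct cliques obtained is at least
\[
\frac1{(\kappa-2)!}\prod_{s=2}^{\kappa-1}(1-2/\ell)\frac{p'}p\,y_s
\ge\Omega(1)\,\frac Z{n^2}\,p^{(\rho-1)\kappa}\ge Zn^{-1-\rho-o(1)}.
\]
Similarly, extending a single node within its own community shows that it lies in $\Omega(Z/n)$ cliques of size $\kappa$.

By \eqref{eq:atyp}, at most $Zn^{-\rho-2}$ cliques of size $\kappa$ are contained in an atypical clique. Each of the others extends to a typical maximal clique. Conversely, a typical clique contains at most $(\kappa+t)^t=n^{o(1)}$ cliques of size $\kappa$. Since $\Qm\subset\CQ$, all nodes and edges satisfy
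\begin{equation}\label{eq:qlow}
q_i\ge Zn^{-1-o(1)},\qquad q_{ij}\ge Zn^{-1-\rho-o(1)}.
\end{equation}

\paragraph{Step 6: The spectral gaps}
Apply \eqref{eq:route} to all pairs of nodes, with $c_{ij}\ge n(p')^2/4$. This gives
\[
\var(x)\le\frac8{n(p')^2}\sum_ie_i(x)=\frac{16}{n(p')^2}\sum_{\{i,j\}\in\CE}(x_i-x_j)^2 .
\]
The weights of $\Qe$ are at least $1/(2n)$, so $\gamma(\Qe)\ge(p')^2/32$. By \eqref{eq:qup} and \eqref{eq:qlow}, $w_{ij}\ge n^{-\rho-o(1)}$ on every edge. Lemma \ref{lem:basic}c with $r=O(\ell)$ then gives $\gamma(\CQ)\ge n^{1-\rho-o(1)}$.

For the reverse bound, take $x=\one_{\CB_1}$, for which $\var(x)=n/4$. We have $V_C(x)=0$ if $a(C)=0$, and $V_C(x)\le r/\min_iq_i$ otherwise. Lemma \ref{lem:basic}a, \eqref{eq:mixed}, and \eqref{eq:qlow} give $V_\CQ(x)\le n^{2-\rho+o(1)}$. Hence $\gamma(\CQ)\le n^{1-\rho+o(1)}$. \qed

\section{Proof of Theorem \ref{thm:gain}b}\label{sec:proof-gain}

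If $\Gamma<100$, a single edge is an example. Assume $\Gamma\ge100$. Then $\Delta\ge100$, $\psi\le\Delta/100$, and $s\ge2$, since $s=1$ gives $\Gamma=1$. We construct a long path whose edges lie in many maximal cliques but have few common neighbors, all of high degree.

\paragraph{The common neighbors}
A \emph{transversal} of a complete multipartite graph picks one node from each nonempty part. The graph without nodes has one transversal, the empty set.

Let $h$ attain the minimum in \eqref{eq:Gamma}, and put $a=R^{1/h}\ge1$, so that $\psi=ha$. The complete multipartite graph with $h-1$ parts of size $\lceil a\rceil$ has at most $2\psi$ nodes. Its number of transversals is at least $a^{h-1}=R/a\ge R/\psi=\Gamma/s\ge1$. Delete nodes one at a time until this number is at most $\Gamma/s$. Each deletion divides it by at most two. We obtain a graph $H$ with at most $s-1$ parts, $c$ nodes, and $B$ transversals, where
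\[
c\le2\psi,\qquad\frac\Gamma{2s}\le B\le\frac\Gamma s .
\]

\paragraph{The graph}
Start with a path $v_1,\dots,v_L$, and put $\Lambda=\lceil\Delta/2\rceil$. For each $k$, add the following:
\begin{itemize}
\item a copy $H_k$ of $H$, completely joined to $v_k$ and, if $k<L$, to $v_{k+1}$;
\item $\Lambda$ leaves at each node of $H_k$;
\item $B$ disjoint cliques of $\lceil s/2\rceil$ new nodes, completely joined to $v_k$.
\end{itemize}
These nodes and $v_k$ form the $k$th \emph{cell}. Each cell is connected and has the same number $g$ of nodes, independent of $L$.

No clique has more than $s+1=r$ nodes. Since $\lceil s/2\rceil\le2s/3$, we have
\[
\Gamma/4\le d_{v_k}\le2\Gamma/3+2c+2\le\Delta,\qquad
\Lambda\le d_j\le\Lambda+c+1\le\Delta\quad(j\in H_k).
\]
The remaining degrees are at most $s\le\Delta$.

\paragraph{The gap of the edges}
For $\Qe$, the total weight between consecutive cells is at most $2/\Gamma+c/\Lambda\le6/\Gamma$. The vector equal to $k$ on the $k$th cell has $\var(x)=gL(L^2-1)/12$. Hence
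\begin{equation}\label{eq:gedge}
\gamma(\Qe)\le\frac{72}{\Gamma gL^2}.
\end{equation}

\paragraph{The gap of the maximal cliques}
Write $\Phi$ and $V$ for the matrix and energy of $\Qm$. A node $v_k$ lies in at most $B$ maximal cliques on each side along the path, and in $B$ attached ones. So $q_{v_k}\le3B$. The leaves give $q_j\ge\Lambda$ for $j\in H_k$.

The edge $\{v_k,v_{k+1}\}$ lies in exactly $B$ maximal cliques, one for each transversal of $H_k$. Since $Bs\le\Gamma\le2\Lambda$, each such clique $C$ satisfies
\[
q_{v_k}q_{v_{k+1}}\sigma_C\le6B+9B^2s/\Lambda\le24B .
\]
By \eqref{eq:Phi}, $\Phi_{v_kv_{k+1}}\ge1/24$. The Laplacian of the path has second smallest eigenvalue $4\sin^2(\pi/(2L))\ge4/L^2$. Therefore, with $\theta$ the mean of $x_{v_1},\dots,x_{v_L}$,
\[
\sum_k(x_{v_k}-\theta)^2\le\frac{L^2}4\sum_{k<L}(x_{v_k}-x_{v_{k+1}})^2\le6L^2V(x).
\]

Every edge has weight at least $\eta=4^{-\Delta}/r$, because $q_i\le2^\Delta$ and $\sigma_C\le r$. Join each node to $v_k$ by a path inside its cell. The Cauchy--Schwarz inequality gives
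\[
\sum_k\ \sum_{j\text{ in cell }k}(x_j-x_{v_k})^2\le\frac{g^2}\eta V(x).
\]
Combining the last two bounds yields $\var(x)\le(2g^2/\eta+12gL^2)V(x)$. As $g$ and $\eta$ do not depend on $L$, we get $\gamma(\Qm)\ge1/(13gL^2)$ for large $L$. By \eqref{eq:gedge}, $\gamma(\Qm)/\gamma(\Qe)\ge\Gamma/936$. \qed

\section{Conclusion}\label{sec:conclusion}

We determined the range of behavior of the clique-based mixing matrix relative to edge weights. With cliques of at most $r$ nodes, for fixed $r$, the largest gain has order $\Delta^{(r-2)/(r-1)}$ and the largest loss has order $\Delta^{r-2}$. Without a size limit, maximal cliques can be exponentially slow, and they are polynomially slow on dense random graphs with two equal communities. Choosing a nearly optimal family is NP-hard, but averaging with the edge matrix removes the risk at the cost of a factor of two. The gap of maximal cliques on random geometric graphs remains open.

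\end{document}
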